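# A characterization theorem for finite-mean extinction times of Markov branching processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend O'Cinneide's characterization of phase-type distributions from finite Markov chains to continuous-time Markov branching processes with finitely many types and bounded offspring numbers. A distribution on $(0,\infty)$ with finite mean is the extinction time distribution of such a process if and only if its survival function is the output of a stable polynomial differential equation, its density is positive, and a nonlinear form of the dominant eigenvalue condition holds. The coefficients of the equation may have arbitrary signs. The proof converts the equation into a Markovian binary tree with exactly the same distribution. An example shows that a further obstruction appears when the mean is infinite.

## 1 Introduction

O'Cinneide's characterization theorem [12] identifies the solutions of linear differential equations that are absorption time distributions of finite Markov chains. Two conditions decide the matter: positivity of the density and dominance of a real eigenvalue. Other proofs are due to Maier [11], Horváth and Telek [10] and Peralta [14, 15]. The theorem does not carry over automatically to richer models. Its direct analogue for Markovian arrival processes is false [13].

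The basic nonlinear model of matrix-analytic methods is the Markovian binary tree [3], in which an individual may split as well as change phase or die. Its extinction time distribution solves a quadratic differential equation [9], and phase-type (PH) distributions are the case without splitting. The extinction time of a given branching process is a classical subject [8]. We are not aware of an earlier answer to the inverse question of which distributions arise in this way.

In this paper we answer that question for distributions with finite mean and processes with finitely many types and bounded offspring numbers (Theorem 3). Stable polynomial differential equations take the place of linear ones, and the positive density condition is unchanged. The dominant eigenvalue condition has to be imposed on the nearby solutions of the minimal differential equation of the distribution, and it cannot be read off from the poles of the Laplace transform. As consequences, $\tanh t$ is an extinction time distribution, and the minimum of two independent extinction times with finite means is again an extinction time.

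Earlier stochastic representations of polynomial equations with arbitrary signs use more than extinction. The voting models of Etheridge, Freeman and Penington [6] and of An, Henderson and Ryzhik [1] propagate votes through the family tree. Chemical reaction networks [7] write a signed variable as the difference of two nonnegative ones and control their growth by annihilation. We borrow the idea of doubling the variables, but annihilation is not available because individuals are independent. Instead, we double only the error of an approximation, in coordinates where the doubled system stays small. From [10] we take the use of an Erlang factor and of powers of an Euler step. O'Cinneide's theorem is used only for real poles.

## 2 Preliminaries

Consider a population with $n$ types. An individual of type $i$ lives for an exponential time and is then replaced, independently of the others, by a random population with probability generating function $g_i$. Offspring numbers are bounded, so each $g_i$ is a polynomial. Since an individual may be replaced by a copy of itself, all lifetimes can be given the same rate $\Lambda$. The probabilities $q_i(t)$ that the family of a type $i$ individual is extinct at time $t$ satisfy
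$$q'=\Lambda\,(g(q)-q),\qquad q(0)=0. \tag{1}$$

Throughout, $F$ is a distribution function with $F(0)=0$ and $F(\infty)=1$. We write $S=1-F$ and $f=F'$.

**Definition 1.** $F$ is of *branching type* (BT) if $F=\alpha q$ for a probability row vector $\alpha$ and a system (1).

If all $g_i$ have degree at most 2, the process is a *Markovian binary tree*. If they have degree at most 1, then $F$ is PH.

**Theorem 1** [12]. *$F$ is PH if and only if it has a continuous density that is positive on $(0,\infty)$ and a rational Laplace transform with a single pole of maximal real part.*

Distributions with rational Laplace transform are called matrix-exponential (ME). Their nonlinear counterpart is obtained by dropping the sign constraints from (1).

**Definition 2.** A *polynomial representation* of a function $v$ on $[0,\infty)$ consists of a polynomial map $P:\mathbb R^n\to\mathbb R^n$, a polynomial $h$ and a trajectory $x(t)$ such that
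$$x'=P(x),\qquad x(t)\to0,\qquad P(0)=0,\qquad h(0)=0,\qquad v(t)=h(x(t)).$$
We call $v$ the *output* and write $J=P'(0)$ for the Jacobian matrix. The representation is *stable* if all eigenvalues of $J$ have negative real part. For $\rho\ge0$, let $\mathcal A_\rho$ be the set of functions having a representation in which all these real parts are smaller than $-\rho$. The distribution $F$ is *stable polynomial* (SP) if $S\in\mathcal A_0$.

We write $D$ both for $d/dt$ and for the derivation $P\cdot\nabla$ of $\mathbb R[x_1,\dots,x_n]$. Let $\mathfrak m$ be the ideal generated by $x_1,\dots,x_n$. Let $\mathcal I$ be the ideal of the polynomials that vanish on the trajectory, and let $X\subset\mathbb R^n$ be its zero set. The ideals $\mathfrak m^N$ and $\mathcal I$ are invariant under $D$. We use the following elementary properties.

- P1) If all eigenvalues of $J$ have real part smaller than $-\rho\le 0$, then every solution tending to 0 is $O(e^{-\rho t})$, together with all its derivatives. The initial points of these solutions form an open set.
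- P2) If $v\in\mathcal A_\rho$, then $\pi(D)v\in\mathcal A_\rho$ for every real polynomial $\pi$, and $v\in\mathcal A_\mu$ for some $\mu>\rho$.
- P3) A function in $\mathcal A_\rho$ may be assumed to be a coordinate of its trajectory. Indeed, we can add the equation $x_{n+1}'=Dh(x)-c\,(x_{n+1}-h(x))$ with $c>\rho$.

**Definition 3.** $F$ satisfies the *positive density condition* if $f(t)>0$ for all $t>0$.

We give two versions of the eigenvalue condition. The first refers to a representation.

**Definition 4.** A stable representation of $S$ is *dominant* if $J$ has a single eigenvalue of maximal real part, of any multiplicity, and all entries of $e^{Jt}$ are $O(S(t))$ as $t\to\infty$.

The second version refers to the distribution alone. Let $F$ be SP, and let $r$ be the smallest integer for which $S,S',\dots,S^{(r)}$ are algebraically dependent over $\mathbb R$. Up to a constant factor, there is a unique irreducible polynomial $\Theta$ with
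$$\Theta(S,S',\dots,S^{(r)})=0. \tag{2}$$
We call (2) the *minimal equation*. For $t_0$ outside a discrete set, it can be solved for $S^{(r)}$ near the values taken at $t_0$. Its real solutions $\tilde S$ whose derivatives of order $0,\dots,r$ at $t_0$ are close to those of $S$ are the *perturbations* of $S$ at $t_0$. A statement about *all perturbations* means all sufficiently close ones, at every $t_0$ outside a discrete set.

**Lemma 2.** *Fix a stable representation of $S$. For $t_0$ outside a discrete set, $x(t_0)$ is a regular point of $X$, and the perturbations of $S$ at $t_0$ are exactly the outputs $h(\tilde x(t))$ of the solutions with $\tilde x(t_0)\in X$ close to $x(t_0)$.*

The proof is in Appendix C. In particular, all perturbations extend to $[t_0,\infty)$.

**Definition 5.** An SP distribution satisfies the *dominant eigenvalue condition* (DEC) if there are $\mu>\lambda>0$ and $m\ge1$ such that all perturbations of $S$ have the form
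$$\tilde S(t)=\tilde p(t)e^{-\lambda t}+O(e^{-\mu t}), \tag{3}$$
where $\tilde p$ is a polynomial of degree at most $m-1$, and the degree is exactly $m-1$ for $S$ itself.

For an ME distribution, Lemma 2 applied to a minimal linear representation shows that this is the usual condition of Theorem 1.

**Theorem 3.** *The following are equivalent.*

- *(a) $F$ is BT and has finite mean.*
- *(b) $S$ has a dominant representation, and $F$ satisfies the positive density condition.*
- *(c) $F$ is SP and satisfies the DEC and the positive density condition.*

*In this case, for every $\varepsilon>0$, $F$ is the extinction time distribution of a Markovian binary tree in which the probability that any splitting occurs is at most $\varepsilon$.*

**Corollary 4.**

- *i) If $F$ is a rational function of $e^{-t}$ on $[0,\infty)$ and satisfies the positive density condition, then $F$ is BT.*
- *ii) The minimum of two independent BT random variables with finite means is BT.*

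*Proof.* i) Write $S=A(u)/B(u)$ with $u=e^{-t}$, where $B(0)=1$ and $B\neq0$ on $[0,1]$. Then $u$ and $v=1/B(u)$ solve
$$u'=-u,\qquad v'=uB'(u)v^2-v\,(B(u)v-1).$$
Both eigenvalues at the limit $(0,1)$ equal $-1$, so $F$ is SP. The minimal equation has order one, so the perturbations are time shifts of $S$. The DEC therefore holds with $m=1$.

ii) Dominant representations of $S_1$ and $S_2$ together give a stable representation of $S_1S_2$. By Lemma 2, its perturbations are products of outputs of the two systems. Each factor has the form (3), as shown in Section 3.2. Thus the DEC holds with $\lambda=\lambda_1+\lambda_2$ and $m=m_1+m_2-1$. The density $f_1S_2+S_1f_2$ is positive. ∎

The case of infinite mean is different. The critical birth and death process has survival function $\theta(t)=1/(1+t)$, which solves $\theta'=-\theta^2$. The next distribution is an output of the same equation and has positive density and the same order of decay.

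**Proposition 5.** *The distribution with survival function $(\theta+\theta^2)/2$ is not BT.*

The proof is in Appendix D.

## 3 Procedure and proof

This section constructs a Markovian binary tree from either (b) or (c). It also proves that (b) implies (c). The remaining implication, from (a) to (b), is proved in Appendix B.

### 3.1 Sketch of the procedure

- Step 1. We remove the dominant eigenvalue $-\lambda$ with a linear differential operator. What remains is the output of a polynomial system all of whose eigenvalues lie to the left of $-\lambda$.
- Step 2. We introduce a class $\mathcal B$ of unnormalized BT distribution functions, which may be used as time-dependent coefficients.
- Step 3. We change variables so that the linearization along the trajectory is close to a constant, diagonally dominant matrix.
- Step 4. We approximate the trajectory by exponential polynomials and represent the error exactly by small elements of $\mathcal B$. This is the main step.
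- Step 5. We invert the operator of Step 1. This writes $F$ as the sum of a small element of $\mathcal B$ and an exponential polynomial, to which Theorem 1 applies.

### 3.2 Step 1: Separating the dominant eigenvalue

**Lemma 6.** *Consider a representation in which all eigenvalues of $J$ have real part at most $-\gamma<0$. Let $N\gamma>\rho\geq 0$, and let $\pi\ne0$ be a real polynomial whose roots have real part smaller than $-\rho$. If $v\in\mathfrak m$ and $\pi(D)v\in\mathfrak m^N+\mathcal I$, then $v(x(t))\in\mathcal A_\rho$.*

*Proof.* Let $y$ be the vector of all monomials in $x$ of degrees $N,\dots,2N-1$. Every monomial of higher degree is a product of at least two coordinates of $y$. Hence $y$ solves a closed polynomial system whose linear part is the action of $D$ on $\mathfrak m^N/\mathfrak m^{2N}$. This action is block triangular with respect to the degree. Its eigenvalues are sums of at least $N$ eigenvalues of $J$, so their real parts are smaller than $-\rho$.

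Along the trajectory, $\pi(D)v$ is a polynomial in $y$ without constant term. If $\pi$ is constant, this finishes the proof. Otherwise we add $v,Dv,\dots,D^{\deg\pi-1}v$ as coordinates. The Jacobian remains block triangular, and the new eigenvalues are the roots of $\pi$. ∎

Suppose that $(D+\lambda)^mS\in\mathcal A_\mu$ with $\mu>\lambda$. Integrating $(e^{\lambda t}S)^{(m)}=e^{\lambda t}(D+\lambda)^mS$ repeatedly from infinity gives
$$S(t)=p(t)e^{-\lambda t}+O(e^{-\mu t}),\qquad \deg p\le m-1, \tag{4}$$
and this relation may be differentiated.

**Lemma 7.** *If (b) or (c) holds, then there are $\mu>\lambda>0$, $m\ge1$ and $c>0$ such that*
$$(D+\lambda)^mS\in\mathcal A_\mu,\qquad f(t)\sim c\,t^{m-1}e^{-\lambda t}\quad(t\to\infty). \tag{5}$$

*Proof under (b).* The eigenvalue of maximal real part is real, since $J$ is real. Denote it by $-\lambda$. The minimal polynomial of $J$ is $(z+\lambda)^m\pi(z)$, where the roots of $\pi$ have real part smaller than $-\lambda$. This polynomial annihilates the action of $D$ on $\mathfrak m/\mathfrak m^2$, so
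$$\pi(D)(D+\lambda)^mh\in\mathfrak m^2.$$
Lemma 6 with $N=2$ gives the first part of (5), with a $\mu>\lambda$ that depends only on $J$. The largest entry of $e^{Jt}$ has exact order $t^{m-1}e^{-\lambda t}$. By dominance, $p$ in (4) has degree $m-1$ and positive leading coefficient. Differentiating (4) gives the second part. ∎

The proof under (c) is in Appendix C.

The argument above yields (4) for the output of every solution that tends to 0. By P1 and Lemma 2, (b) therefore implies (c).

From now on, $\lambda$, $m$ and $\mu$ are as in (5).

### 3.3 Step 2: Markovian systems

**Definition 6.** A *Markovian system* is an equation $\varphi'=-\Lambda\varphi+G(\varphi)$, where $\Lambda>0$ and $G$ is a polynomial map with nonnegative coefficients, together with a bounded solution on $[0,\infty)$ satisfying $\varphi(0)\ge0$ and $\varphi'(0)\ge0$. The class $\mathcal B$ consists of the functions $R(\varphi(t))$, where $\varphi$ is such a solution and $R$ is a polynomial with nonnegative coefficients.

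**Lemma 8.**

- *i) $\mathcal B$ is closed under sums and products. Every $a\in\mathcal B$ is nondecreasing, and $a-a(0)\in\mathcal B$.*
- *ii) Definition 6 gives the same class if the coefficients of $G$ are allowed to be functions in $\mathcal B$.*
- *iii) If $F\in\mathcal B$, $F(0)=0$ and $F(\infty)=1$, then $F$ is the extinction time distribution of a Markovian binary tree.*
- *iv) Let $a$ be a bounded linear combination of functions $t^je^{-\nu t}$ with real $\nu$. If $a(0)\ge0$ and $a'>0$ on $(0,\infty)$, then $a\in\mathcal B$.*

*Proof.* The rate $\Lambda$ can be increased by adding a multiple of $\varphi$ to $G$. Thus finitely many systems can be joined into one, which gives ii) and the closure properties in i).

The nonnegative orthant is invariant, and $\varphi''=(G'(\varphi)-\Lambda I)\varphi'$ then gives $\varphi'\ge0$. The function $\varphi-\varphi(0)$ also solves a Markovian system, whose constant term is $\varphi'(0)$. Expanding $R$ around $\varphi(0)$ completes the proof of i).

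For iii), we may therefore assume that $\varphi(0)=0$ and $R(0)=0$. Let $d$ bound the degrees of $G$ and $R$, and take all monomials $\varphi^\beta$ with $1\le|\beta|\le d$ as new coordinates. The expression $(\varphi^\beta)'+|\beta|\Lambda\varphi^\beta$ has nonnegative coefficients and degree less than $2d$. Hence the new system is Markovian of degree at most 2, and $F$ is linear in it. Delete the coordinates that vanish identically and divide the others by their limits. The limit $\mathbf 1$ is an equilibrium, so now $G(\mathbf 1)=\Lambda\mathbf 1$. Thus $G/\Lambda$ consists of probability generating functions, and $F=\alpha q$ with $\alpha\geq0$ and $\alpha\mathbf 1=F(\infty)=1$.

In iv), Theorem 1 shows that $a-a(0)$ is a positive multiple of a PH distribution function. ∎

Let $\mathcal E$ be the ring of real polynomials in $e^{-\mu t}$, and put
$$\omega(t)=2-e^{-\mu t},\qquad \|a\|=|a(0)|+\frac1\mu\sup_{t\ge0}e^{\mu t}|a'(t)|.$$
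For vectors and matrices we take the largest norm of an entry. The properties of this norm are collected in Appendix A. By Lemma 8 iv), $\omega\in\mathcal B$ and
$$2\|a\|\,\omega\pm a\in\mathcal B\qquad\text{for every }a\in\mathcal E. \tag{6}$$

### 3.4 Step 3: A nearly constant linear part

In Steps 3 and 4, $x'=P(x)$ is a representation of a function in $\mathcal A_\mu$, and by P3 this function is $x_1$. Fix $\kappa>\mu$ such that all eigenvalues of $J$ have real part smaller than $-\kappa$. Put
$$A(t)=P'(x(t)),\qquad \hat J=\begin{pmatrix}J&0\\0&J\end{pmatrix}.$$

**Lemma 9.** *For every $\varepsilon_1>0$ there are a $2n\times n$ matrix $Z(t)$ and an $n\times2n$ matrix $Y(t)$, with entries in $\mathcal E$, such that*
$$YZ=I,\qquad \big\|(Z'+ZA-\hat JZ)Y\big\|<\varepsilon_1 .$$

The proof is in Appendix C. The dimension is doubled so that both the change of variables and its left inverse have entries in $\mathcal E$.

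Next we make the constant part diagonally dominant. For large $\Lambda$, the matrix $K=I+(\hat J+\kappa I)/\Lambda$ has spectral radius less than 1. Fix such a $\Lambda$, and fix $N$ such that the absolute row sums of $K^N$ are at most 1. Define
$$L=\begin{pmatrix}I\\K\\\vdots\\K^{N-1}\end{pmatrix},\qquad
H=\begin{pmatrix}0&I&&\\&\ddots&\ddots&\\&&0&I\\K^N&&&0\end{pmatrix},\qquad
L_0=\begin{pmatrix}I&0&\cdots&0\end{pmatrix}.$$
Since $LK=HL$, we have
$$L_0L=I,\qquad L\hat J=\big(\Lambda H-(\Lambda+\kappa)I\big)L,\qquad \sum_j|H_{ij}|\le1\ \text{ for all }i. \tag{7}$$
These matrices do not depend on $\varepsilon_1$.

### 3.5 Step 4: A Markovian system for the error

**Theorem 10.** *For every $v\in\mathcal A_\mu$ and $\varepsilon>0$ there are $E\in\mathcal E$ and $\psi\in\mathcal B$ such that*
$$v=E+\psi,\qquad \psi(0)=0,\qquad \|\psi\|<\varepsilon .$$

#### 3.5.1 Heuristic argument

A small signed function $w$ can be stored in two increasing functions $b\pm w$. The identity
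$$b_1b_2\pm w_1w_2=\tfrac12(b_1+w_1)(b_2\pm w_2)+\tfrac12(b_1-w_1)(b_2\mp w_2) \tag{8}$$
shows that a product of either sign can then be produced with nonnegative coefficients, at the price of the extra term $b_1b_2$. The extra terms are known functions of time, so they can be subtracted from the source term of the equation. Stability provides a source of the same order as $b$. The nonlinear terms cost $O(b^2)$, and Step 3 makes the linear terms cost only a small multiple of $b$.

#### 3.5.2 Formal proof

*First we write down the equation of the error.* Let $v=x_1$, and let $Z$ and $Y$ be as in Lemma 9. For a vector function $p$ put
$$w=LZ\,(x-p),\qquad\text{so that}\qquad x-p=YL_0w .$$
By (7),
$$w'=-(\Lambda+\kappa)w+\Lambda Hw+R(t,w), \tag{9}$$
where
$$R(t,w)=L\Big[(Z'-\hat JZ)YL_0w+Z\big(P(p+YL_0w)-p'\big)\Big].$$
Write $R_i(t,w)=\sum_\beta a_{i\beta}(t)w^\beta$. The degree is at most that of $P$. If $p$ has entries in $\mathcal E$, then all $a_{i\beta}$ belong to $\mathcal E$.

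*Next we choose the parameters.* We claim that $\varepsilon_1$ can be fixed so that, for every sufficiently small $\delta>0$, there is $p\in\mathcal E^n$ with
$$\|w\|<\delta,\qquad \|a_{i0}\|+2\sum_{\beta\ne0}\|a_{i\beta}\|\,\delta^{|\beta|}\,\big\|\omega^{|\beta|+1}\big\|<\frac{\delta(\kappa-\mu)}2\quad\text{for all }i. \tag{10}$$

Consider first the choice $p=x$. Then $w=0$ and $a_{i0}=0$, all coefficients have finite norm, and the linear coefficients form the matrix
$$L(Z'+ZA-\hat JZ)YL_0 .$$
Fix $\varepsilon_1$ so small that the terms with $|\beta|=1$ contribute less than $\delta(\kappa-\mu)/4$ to (10). This requirement does not depend on $\delta$. Now $Y$ and $Z$ are fixed, and the terms with $|\beta|\ge2$ contribute $O(\delta^2)$. Hence (10) holds for $p=x$ and all small $\delta$.

By Lemma 11 a), the left-hand sides in (10) are continuous in $p$ with respect to $\|p\|+\|p'\|$. By P1 and Lemma 11 b), $x$ can be approximated in this norm by elements of $\mathcal E^n$. The inequalities are strict, so the claim follows.

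*Now we show that the doubled variables belong to $\mathcal B$.* Put
$$b=\delta\omega,\qquad \varphi_i^\pm=b\pm w_i,\qquad e_i^\pm=\pm a_{i0}-2\sum_{\beta\ne0}\|a_{i\beta}\|\,\omega\,b^{|\beta|}\in\mathcal E.$$
Equation (9) becomes
$$\begin{aligned}(\varphi_i^\pm)'+(\Lambda+\kappa)\varphi_i^\pm={}&\Lambda\big[b\pm(Hw)_i\big]\\&+\sum_{\beta\ne0}\big[2\|a_{i\beta}\|\,\omega\,b^{|\beta|}\pm a_{i\beta}w^\beta\big]\\&+\big[b'+\kappa b+e_i^\pm\big].\end{aligned} \tag{11}$$
Each bracket is a polynomial in the $\varphi_j^\pm$ with coefficients in $\mathcal B$:

- The first equals $\sum_j|H_{ij}|\,(b\pm\operatorname{sgn}(H_{ij})w_j)+(1-\sum_j|H_{ij}|)\,b$, and (7) applies.
- For the second, induction with (8) writes $b^{|\beta|}\pm w^\beta$ as a polynomial in the $\varphi_j^\pm$ with nonnegative coefficients. One more application of (8), together with (6), gives the assertion.
- The third equals $2\delta\mu+\delta(\kappa-\mu)\omega+e_i^\pm$. By (10) we have $2\|e_i^\pm\|<\delta(\kappa-\mu)$, so it belongs to $\mathcal B$ by (6).

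The functions $\varphi_i^\pm$ are bounded. Since $\|w\|<\delta$, their values and derivatives at 0 are positive. Lemma 8 ii) gives $\varphi_i^\pm\in\mathcal B$.

*Finally we recover $v$.* We have $x_1-p_1=\sum_jc_jw_j$, where the $c_j\in\mathcal E$ form the first row of $YL_0$ and do not depend on $\delta$. By (6) and (8),
$$\psi_1=\sum_j\big(2\|c_j\|\,\omega\,b+c_jw_j\big)\in\mathcal B .$$
Moreover $x_1-\psi_1\in\mathcal E$ and $\|\psi_1\|=O(\delta)$. For small $\delta$, the function $\psi=\psi_1-\psi_1(0)$ has the required properties. ∎

### 3.6 Step 5: Restoring the dominant eigenvalue

The density $f$ is analytic at 0. Let $l\ge0$ be the order of its zero there, and put
$$\Psi(D)=\Big(1+\frac D\lambda\Big)^m\Big(1+\frac D\mu\Big)^l .$$
By (5) and P2, $\Psi(D)F-1\in\mathcal A_\mu$. Theorem 10 gives
$$\Psi(D)F=E+\psi,\qquad E\in\mathcal E,\quad\psi\in\mathcal B,\quad\psi(0)=0,\quad 0\le\psi'\le\varepsilon\mu e^{-\mu t}.$$

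Let $k_j$ be the density of the sum of $m$ exponential variables of rate $\lambda$ and $j$ exponential variables of rate $\mu$, all independent. Put $F_1=k_l*\psi$. This function is obtained from $\psi$ by successively solving equations $y'=-\nu y+\nu a$, $y(0)=0$, with $a\in\mathcal B$ and $\nu\in\{\lambda,\mu\}$. Hence $F_1\in\mathcal B$ by Lemma 8 ii). Also
$$\Psi(D)F_1=\psi,\qquad F_1(0)=0,\qquad 0\le F_1'=k_l*\psi'\le\varepsilon k_{l+1}.$$

The density $k_{l+1}$ is $O(t^{m+l})$ at 0 and $O(t^{m-1}e^{-\lambda t})$ at infinity. By (5) and the positive density condition, $k_{l+1}\le Cf$ on $(0,\infty)$, where $C$ does not depend on $\varepsilon$. Take $\varepsilon<1/C$. Then $F_0=F-F_1$ satisfies
$$\Psi(D)F_0=E,\qquad F_0(0)=0,\qquad F_0'\ge(1-C\varepsilon)f>0\ \text{ on }(0,\infty).$$
The first equation shows that the bounded function $F_0$ is an exponential polynomial with real exponents. By Theorem 1, $F_0/F_0(\infty)$ is PH.

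If $F_1\neq0$, then $F_1/F_1(\infty)$ is the extinction time distribution of a Markovian binary tree by Lemma 8 iii). Start this tree with probability $F_1(\infty)\le\varepsilon$, and otherwise start the Markov chain that represents $F_0/F_0(\infty)$. The resulting extinction time has distribution $F$, and its mean is finite by (5). This proves (a) and the last assertion of Theorem 3. ∎

## 4 Worked examples

**Example 1 (a negative birth rate).** For $a>1$ let
$$S(t)=\frac a{1+(a-1)e^{at}},\qquad S'=-aS+S^2 .$$
Then $F'=(a-1)-(a-2)F-F^2$. Formally, this is (1) for a birth and death process with death rate $a-1$ and birth rate $-1$. For $a=2$ we get $F(t)=\tanh t$.

The representation is dominant and the density is positive, so $F$ is BT for every $a>1$. Step 1 gives $\lambda=a$, $m=1$ and $(D+a)S=y_1$, where $y_1=S^2$ and $y_2=S^3$ solve
$$y_1'=-2ay_1+2y_2,\qquad y_2'=-3ay_2+3y_1^2 .$$

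The remaining steps make no attempt to save types. For $a=13$ a small process can be written down directly. The functions $q_1=1-S$ and $q_2=1-(S+S^2)/2$ satisfy
$$q_1'=12+2q_2-14q_1,\qquad q_2'=18+q_1^3-19q_2 .$$
Thus type 1 dies at rate 12 and turns into type 2 at rate 2. Type 2 dies at rate 18 and splits into three individuals of type 1 at rate 1.

**Example 2 (a hidden eigenvalue).** Let
$$S(t)=\frac4\pi e^{-t}\arctan e^{-t}.$$
With $v=e^{-2t}/(1+e^{-2t})$ we have the stable representation
$$S'=-S-\frac4\pi v,\qquad v'=-2v+2v^2 .$$
The density is positive, and the Laplace transform is meromorphic with simple poles at $-2,-4,\dots$ and no others. Nevertheless, $F$ is not BT.

Indeed, $\arctan$ is transcendental, so $S$ and $S'$ are algebraically independent. The minimal equation is therefore the equation for $v$, written in terms of $v=-\frac\pi4(S+S')$. Hence $S+ce^{-t}$ is a perturbation for small $c$. Since $S\sim\frac4\pi e^{-2t}$, the DEC fails.

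On the other hand, for $0<c<1$ the mixture $(1-c)S+ce^{-t}$ solves the same system with $4/\pi$ replaced by $4(1-c)/\pi$. That representation is dominant, so every such mixture is BT.

## 5 Conclusion

We have characterized the extinction time distributions with finite mean of Markov branching processes with finitely many types and bounded offspring numbers. Within the SP class, the sign constraints of the backward equation impose exactly two conditions: positive density and the DEC.

The constructed tree is in general reducible, and we give no bound on its number of types. Distributions with infinite mean are not characterized here. The proof of Proposition 5 shows that they are also constrained by solutions of the backward equation with $q\ge\mathbf 1$.

## A The weighted norm

**Lemma 11.**

- *a) $\sup_t|a(t)|\le\|a\|$ and $\|ab\|\le2\|a\|\,\|b\|$.*
- *b) Let $a$ be twice continuously differentiable on $[0,\infty)$, with $a'(t)\to0$ and $e^{\mu t}a''(t)\to0$. Then $\|a-\tilde a\|+\|a'-\tilde a'\|$ can be made arbitrarily small with $\tilde a\in\mathcal E$.*

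*Proof.* Part a) follows by integrating $a'$ and by the product rule.

For b), note that $e^{\mu t}a''(t)$ is a continuous function of $e^{-\mu t}\in[0,1]$. By Weierstrass' theorem there is $c\in\mathcal E$ with $|a''-ce^{-\mu t}|\le\varepsilon e^{-\mu t}$. Define $\tilde a\in\mathcal E$ by $\tilde a''=ce^{-\mu t}$, $\tilde a'(\infty)=0$ and $\tilde a(0)=a(0)$. Then $|a'-\tilde a'|\le\varepsilon e^{-\mu t}/\mu$, so both norms are $O(\varepsilon)$. ∎

## B Proofs for the necessary direction

Let $F$ be BT, and delete the types that cannot occur. Each remaining type is present at time 1 with positive probability. Hence $s=\mathbf 1-q$ satisfies
$$\max_is_i(t)\le C\,S(t+1). \tag{12}$$
In particular $s\to0$, and
$$s'=\Lambda\big(\mathbf 1-g(\mathbf 1-s)-s\big),\qquad S=\alpha s \tag{13}$$
is a polynomial representation. Its Jacobian is $J=\Lambda(M-I)$, where $M=g'(\mathbf 1)\ge0$. By the Perron–Frobenius theorem, the spectral radius $\varrho$ of $M$ is an eigenvalue. Thus $-\lambda=\Lambda(\varrho-1)$ is the only eigenvalue of $J$ of maximal real part. The next lemma shows that (a) implies (b).

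**Lemma 12.**

- *i) The positive density condition holds.*
- *ii) If $\lambda\le0$, then $S(t)\ge c/(1+t)$ for some $c>0$.*
- *iii) If $\lambda>0$, then $S$ decays exponentially and (13) is dominant.*

*Proof.* i) We have $q'\ge0$ and $q''=\Lambda(g'(q)-I)q'\ge-\Lambda q'$. Hence $e^{\Lambda t}f(t)$ is nonnegative and nondecreasing. It is analytic and not identically zero, so it is positive for $t>0$.

For the other two parts, let $d$ bound the offspring numbers. Bonferroni's inequality gives
$$1-g_i(\mathbf 1-s)\ge\Big(1-d\max_{j:\,M_{ij}>0}s_j\Big)(Ms)_i . \tag{14}$$

ii) Let $u\ge0$ be a left eigenvector of $M$ for $\varrho\geq1$. If $u_i>0$ and $M_{ij}>0$, then $u_j>0$. Therefore (14) gives $(us)'\ge-C(us)^2$, and so $us\ge c/(1+t)$. Now use (12).

iii) Exponential decay follows from P1. Put $\eta(t)=d\max_js_j(t)$, and choose $T$ such that $\eta\le1$ on $[T,\infty)$. By (14),
$$s'\ge\big((1-\eta)J-\Lambda\eta I\big)s .$$
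For $t\geq T$ this matrix has nonnegative off-diagonal entries. Comparison gives
$$s(t)\ge e^{-\Lambda\tau(t)}e^{J(t-T-\tau(t))}s(T),\qquad\tau(t)=\int_T^t\eta .$$
Here $\tau$ is bounded, $s(T)>0$, and the matrix exponential is nonnegative. Hence all entries of $e^{Jt}$ are $O(\max_is_i(t))$, and (12) finishes the proof. ∎

## C Proofs for the sufficient direction

### C.1 Proof of Lemma 2

The ideal $\mathcal I$ is prime, because analytic functions on $[0,\infty)$ form an integral domain. Since $D\mathcal I\subset\mathcal I$, Taylor expansion in $t$ shows that $X$ is invariant under the flow in both time directions. Also $\Theta(h,Dh,\dots,D^rh)\in\mathcal I$. Thus the output of every solution in $X$ solves (2).

The polynomials $h,\dots,D^{r-1}h$ are algebraically independent modulo $\mathcal I$. By generic smoothness and the Jacobian criterion [4, 5], there is a polynomial $R\notin\mathcal I$ with the following property. Every point of $X$ with $R\ne0$ is regular, and at such a point the map
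$$(h,\dots,D^{r-1}h):X\to\mathbb R^r$$
is a submersion. The zeros of $R(x(t))$ form a discrete set. For any other $t_0$, all nearby values of $(\tilde S,\dots,\tilde S^{(r-1)})(t_0)$ are attained from points of $X$ near $x(t_0)$. Where (2) can be solved for the highest derivative, these values determine the perturbation. ∎

### C.2 Proof of Lemma 7 under (c)

We first find a substitute for the minimal representation of an ME distribution. We use three results on a finitely generated integral domain $\mathcal R$ over $\mathbb R$ or $\mathbb C$.

- Its integral closure $\tilde{\mathcal R}$ is a finite $\mathcal R$-module (Noether; see [5]).
- Every derivation of $\mathcal R$, extended to the fraction field, maps $\tilde{\mathcal R}$ into itself (Seidenberg [16]).
- If $\mathcal R$ is integrally closed, its completion at a maximal ideal is an integral domain (Zariski [17]).

**Lemma 13.** *Every function in $\mathcal A_0$ has a stable representation for which $\mathbb R[x]/\mathcal I$ is integrally closed.*

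*Proof.* Take a stable representation, and let $\mathcal R$ be the algebra generated by the functions $x_i(t)$. An element of $\tilde{\mathcal R}$ is meromorphic on $[0,\infty)$ and is a root of a monic polynomial with coefficients in $\mathcal R$. Hence it is bounded and analytic. Its set of limit points at infinity is finite and connected, so it has a limit.

Choose generators $\xi_1,\dots,\xi_k$ of the algebra $\tilde{\mathcal R}$ that tend to 0, and let $\mathfrak n$ be the maximal ideal they generate. By Seidenberg's theorem, $\xi'=Q(\xi)$ for a polynomial map $Q$. Convergence gives $Q(0)=0$. It remains to achieve stability.

Let $\mathfrak a\subset\mathfrak n$ be the ideal of $\tilde{\mathcal R}$ generated by the $x_i$. The space $\tilde{\mathcal R}/\mathfrak a$ has finite dimension. The space $\mathfrak a^j/\mathfrak a^{j+1}$ is a quotient of
$$(\mathfrak m^j/\mathfrak m^{j+1})\otimes(\tilde{\mathcal R}/\mathfrak a),$$
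compatibly with $D$. Since $J$ is stable, all eigenvalues of $D$ on it have negative real part when $j$ is large.

Let $V_j\subset\tilde{\mathcal R}/\mathfrak n^j$ be the spectral subspace of $D$ for the eigenvalues with nonnegative real part. As $\tilde{\mathcal R}/\mathfrak n^j$ is a quotient of $\tilde{\mathcal R}/\mathfrak a^j$, the dimension of $V_j$ is bounded in $j$. By the Leibniz rule, $V_j$ is a subalgebra, and the maps $V_{j+1}\to V_j$ are onto. The inverse limit is therefore a finite-dimensional subalgebra of the completion at $\mathfrak n$. By Zariski's theorem it is a domain, hence a field, and so it embeds in $\tilde{\mathcal R}/\mathfrak n=\mathbb R$. Thus $V_2=\mathbb R$, which means that all eigenvalues of $D$ on $\mathfrak n/\mathfrak n^2$ have negative real part.

Finally, let $W$ be the space of linear parts of the polynomial relations among the $\xi_i$. It is invariant under the linear part of $Q\cdot\nabla$, and the quotient of the space of linear forms by $W$ is $\mathfrak n/\mathfrak n^2$. After a linear change of coordinates, $W$ is spanned by $\xi_1,\dots,\xi_j$, and there are relations $R_i=\xi_i+O(|\xi|^2)$ for $i\le j$. Replace $Q_i$ by $Q_i-cR_i$ for $i\le j$. This preserves the trajectory and the action on $\mathfrak n/\mathfrak n^2$, and shifts the eigenvalues on $W$ by $-c$. For large $c$ the representation is stable. ∎

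Assume (c), with $\lambda$ and $m$ as in Definition 5, and take a representation of $S$ as in Lemma 13. Let $X_{\mathbb C}$ be the complex zero set of $\mathcal I$, and let $\mathcal O$ be the ring of holomorphic germs at $0\in\mathbb C^n$.

The complexification of $\mathbb R[x]/\mathcal I$ is a ring of analytic functions, hence a domain. It is integrally closed because the extension $\mathbb C/\mathbb R$ is separable. The ring $\mathcal O/\mathcal I\mathcal O$ embeds in the completion of this domain at 0. By Zariski's theorem, $\mathcal I\mathcal O$ is prime. Thus the germ of $X_{\mathbb C}$ at 0 is irreducible, and $\mathcal I\mathcal O$ is its vanishing ideal.

Choose $\gamma>0$ such that all eigenvalues of $J$ have real part smaller than $-\gamma$, and choose $N\geq2$ with $N\gamma>\lambda$. Factor the minimal polynomial of $D$ on $\mathfrak m/\mathfrak m^N$ into monic factors $\pi_s\pi_f$. Here the roots of $\pi_s$ have real part at least $-\lambda$, and those of $\pi_f$ have real part smaller than $-\lambda$. Put
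$$v=\pi_f(D)(D+\lambda)^mh,\qquad R=\pi_s(D)v\in\mathfrak m^N .$$
We show that $v\in\mathfrak m^N+\mathcal I$. We may assume that $\pi_s$ is not constant.

Choose $t_0$ outside the exceptional sets of Lemma 2 and Definition 5. Let $\tilde x$ be a solution with $\tilde x(t_0)$ in a small neighbourhood of $x(t_0)$ in $X$, and let $\tilde S=h(\tilde x)$. The function $\pi_s(D)\pi_f(D)\tilde S$ and its derivatives are $O(e^{-N\gamma t})$. By variation of constants, $\tilde S$ is the sum of a solution of $\pi_s(D)y=0$ and a remainder that is $O(e^{-\nu t})$ together with its derivatives, for some $\nu>\lambda$. By the DEC, the first summand is $\tilde p(t)e^{-\lambda t}$ with $\deg\tilde p<m$. Therefore
$$v(\tilde x(t))=O(e^{-\nu t}).$$

Let $k$ be the solution of $\pi_s(D)k=0$ whose derivative of order $\deg\pi_s-1$ at 0 is 1 and whose lower derivatives vanish there. The equation $\pi_s(D)y=R(\tilde x(t))$ has only one solution that decays exponentially faster than $e^{-\lambda t}$. Writing $\Phi_\tau$ for the flow, we get, for large $t$,
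$$v(\tilde x(t))=\Gamma(\tilde x(t)),\qquad\text{where}\quad\Gamma(z)=-\int_0^\infty k(-\tau)\,R(\Phi_\tau z)\,d\tau .$$
For small complex $z$ we have $|\Phi_\tau z|\le Ce^{-\gamma\tau}|z|$. Also $|k(-\tau)|$ is at most a polynomial times $e^{\lambda\tau}$. Since $N\gamma>\lambda$, the function $\Gamma$ is holomorphic near 0 and is $O(|z|^N)$.

The solutions $\tilde x$ tend to 0 uniformly, and at time $t$ they fill a neighbourhood of $x(t)$ in $X$. Hence $v-\Gamma$ vanishes on $X$ near regular points arbitrarily close to 0. Near such a point $X_{\mathbb C}$ is the complexification of $X$, so $v-\Gamma$ vanishes there on $X_{\mathbb C}$ as well. Its zero set in $X_{\mathbb C}$ thus has full dimension at 0. By irreducibility, $v-\Gamma\in\mathcal I\mathcal O$. Truncating Taylor series and taking real parts gives $v\in\mathfrak m^N+\mathcal I$.

Lemma 6, applied to $(D+\lambda)^mh$ and $\pi_f$, gives $(D+\lambda)^mS\in\mathcal A_\lambda$. The first part of (5) follows from P2. By the DEC, $p$ in (4) has degree $m-1$, and its leading coefficient is positive because $S>0$. Differentiating (4) gives the second part. ∎

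### C.3 Proof of Lemma 9

For any $n\times n$ matrix functions $U$ and $V$, the matrices
$$Z=\begin{pmatrix}V\\I-UV\end{pmatrix},\qquad Y=\begin{pmatrix}U&I\end{pmatrix}$$
satisfy $YZ=I$. Denote $(Z'+ZA-\hat JZ)Y$ by $\Delta(U,V)$.

Let $\chi$ be a smooth function that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $T>0$ put
$$A_T(t)=J+\chi(t-T)\,(A(t)-J).$$
Let $V_T$ and $U_T$ solve the linear equations
$$V_T'=JV_T-V_TA_T,\qquad U_T'=A_TU_T-U_TJ,\qquad U_T(T+1)=V_T(T+1)=I$$
on $[0,\infty)$. By uniqueness, $U_TV_T=I$ everywhere, and $U_T=V_T=I$ for $t\ge T+1$. By Gronwall's inequality, these matrices and their first derivatives are bounded on $[T,\infty)$, uniformly in $T$. We have
$$\Delta(U_T,V_T)=\begin{pmatrix}V_T(A-A_T)\\0\end{pmatrix}\begin{pmatrix}U_T&I\end{pmatrix}.$$
This vanishes on $[0,T]$. By P1, $A-J$ and $A'$ are $O(e^{-\kappa t})$, so
$$\|\Delta(U_T,V_T)\|=O(e^{-(\kappa-\mu)T}).$$
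Fix $T$ such that this norm is less than $\varepsilon_1$.

By Lemma 11 b), $U_T$ and $V_T$ can be approximated in norm, together with their derivatives, by matrices $U$ and $V$ with entries in $\mathcal E$. The expression $\Delta$ is a polynomial in $U,V,U',V'$ and $A$. By Lemma 11 a), a close enough approximation satisfies $\|\Delta(U,V)\|<\varepsilon_1$. ∎

## D Proof of Proposition 5

Suppose that $S=(\theta+\theta^2)/2$ has a representation (13) in which every type can occur. By (12), $s=O(1/t)$. Lemma 12, applied to the process started from type $i$, shows that either $s_i$ decays exponentially or $s_i\ge c/(1+t)$. We will find a solution with $s\le0$ that obeys the same algebraic relations as the given one, and derive a contradiction from it.

*First we expand $s$ at infinity.* We say that a function has an *expansion of order* $k\ge0$ if it is $O(1/t)$ and equals
$$\sum_{j=1}^kt^{-j}p_j(\log t)+O(t^{-k-1/2})$$
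with polynomials $p_j$. Note that $p_1$ is then constant. A product of two such functions has an expansion of order $k+1$. If the forcing term of a stable linear equation with constant coefficients has an expansion of order $k$, so do its solutions.

We show that $s$ has expansions of all orders, by induction over the communicating classes of types, descendants first. The coordinates $\sigma$ of a class satisfy
$$\sigma'=J_0\sigma+B\bar s+R(\sigma,\bar s).$$
Here $\bar s$ lists the types outside the class that occur as its children, $B\ge0$ has no zero column, and $R$ has only terms of degree at least 2. If $J_0$ is stable, the two rules above raise the order of the expansion of $\sigma$ step by step.

Otherwise $J_0$ has a Perron eigenvalue $\nu\ge0$, with positive left and right eigenvectors $u$ and $v$ normalized by $uv=1$. By Lemma 12 ii), $y=u\sigma$ has exact order $1/t$. Integrating
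$$y'=\nu y+uB\bar s+O(t^{-2})$$
shows that $\nu=0$ and that $\bar s$ is integrable, hence exponentially small.

The matrix $J_0$ is stable on the kernel of $u$. Therefore $z=\sigma-yv$ is $O(t^{-2})$, and it has an expansion of order $k+1$ whenever $\sigma$ has one of order $k$. Up to exponentially small terms,
$$(1/y)'=-y^{-2}\,uR\big(y(v+z/y),0\big)=c_0+W(y,z/y),$$
where $W$ is a polynomial without constant term. Thus $1/y=c_0t+O(\log t)$ with $c_0>0$, and $\sigma$ has an expansion of order 1. If $\sigma$ has one of order $k\ge1$, then so have $z/y$ and $W(y,z/y)$. Integrating and inverting gives an expansion of order $k+1$ for $y$, and hence for $\sigma$.

*Next we pass to negative values of $1/t$.* In the expansions of $(s,\theta)$, replace $1/t$ by $\tau$ and $\log t$ by 0. The functions $t^{-j}\log^kt$ are asymptotically independent. Hence the resulting formal power series satisfy every polynomial relation of the trajectory $(s(t),\theta(t))$. The series of the exponentially small coordinates vanish. All other series begin with a positive multiple of $\tau$.

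Artin's theorem [2] states that a formal solution of a system of polynomial equations agrees to any given order with a convergent solution. Apply it to these relations, together with the equations $s_i=0$ for the exponentially small coordinates. At a small $\tau<0$ we get a real point with $s\le0$ and $\theta<0$ that satisfies all the relations.

*Finally we follow the flow from this point.* Solve (13) and $\theta'=-\theta^2$ from there. As in Section C.1, the relations persist, so
$$\alpha s=(\theta+\theta^2)/2 \tag{15}$$
as long as the solution exists. The inequality $q=\mathbf 1-s\ge\mathbf 1$ persists too, because $g$ is increasing. The function $\theta$ tends to $-\infty$ at a finite time $t_1$.

The vector $q$ cannot blow up before $t_1$. To see this, let $G$ be a polynomial in $q$ with nonnegative coefficients. Then $(D+\Lambda\deg G)G$ has nonnegative coefficients, and it involves every type that is a possible child of a type involved in $G$. Starting from $G=\alpha q$, we find that each $q_j$ occurs in a polynomial with nonnegative coefficients that is a linear combination of $\alpha q$ and its derivatives. Since $q\ge\mathbf 1$, a constant multiple of this polynomial bounds $q_j$. By (15), the bound is finite on compact subintervals of $[0,t_1)$.

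Thus (15) holds on $[0,t_1)$. Its left-hand side is nonpositive, while its right-hand side tends to $+\infty$. This is a contradiction. ∎
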